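# Selection Consistency in Sparse Latent Class Analysis: A Short Proof via Monotone Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class model is easier to read when several classes share a response probability for an item. Xu, Kaufmann, Chen, Kateri and Moustaki (2026) estimate such equalities by greedy merging under an item-level pseudo-likelihood, followed by an extended Bayesian information criterion (EBIC), and show that the procedure is selection consistent. We give a short, elementary proof of their theorem under the same assumptions. It rests on one observation: any vector with nearly maximal pseudo-likelihood becomes the true vector when its entries are rounded to the nearest true level. Because rounding preserves order, the search fits at least as well as the truth until it reaches the true number of levels. Because rounding cannot increase the number of levels, a single EBIC comparison then identifies both that number and the equality pattern.

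**Keywords:** Latent class model, selection consistency, pseudo-likelihood, stepwise search, rounding

## 1 Introduction

Latent class analysis (LCA) describes a heterogeneous population as a mixture of a few unobserved groups, each with its own item-response probabilities (Lazarsfeld and Henry, 1968; Goodman, 1974). The groups are easier to compare when many of these probabilities coincide. Chen et al. (2017) estimated such equalities by regularised likelihood. Xu et al. (2026) instead fit an unrestricted model, merge classes greedily for each item, and choose among the resulting candidates by an EBIC (Schwarz, 1978; Chen and Chen, 2008). Their Theorem 1 says that this recovers the true equality pattern with probability tending to one.

Their main text describes three ingredients behind this result. The estimated posterior class probabilities are close to those under the true model, the search passes through the true partition, and the EBIC selects the true number of levels. Related procedures exist for observed groups. Building on Zheng and Loh (1995), Maj-Kańska et al. (2015) proved consistency of a merging method for linear models by analysing residual sums of squares and the order in which constraints are imposed. Sitko and Biecek (2017) studied likelihood-based merging of adjacent groups, including binomial ones. For the squared-error analogue, the method of Ward (1963), Großwendt et al. (2019) proved recovery of well-separated, balanced clusters.

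This paper proves the theorem of Xu et al. (2026) by comparing every fit with the true parameter vector. The likelihood equations express the pseudo-likelihood exactly in terms of the initial estimate. We therefore need no approximation of posterior probabilities, no Taylor expansion, and no limit theorem beyond the assumed rate of that estimate. A rounding map then handles both the search and the selection. The proof computes no constrained estimate or merging cost, does not determine which merge is chosen, and has no separate cases for under-fitted and over-fitted models.

Several of the tools are classical. The likelihood equations are the fixed-point equations of the EM algorithm (Goodman, 1974; Dempster et al., 1977). Writing a loss of likelihood as a weighted sum of divergences is standard in Bregman clustering (Banerjee et al., 2005; Telgarsky and Dasgupta, 2012). Comparing an optimiser with the truth is the "basic inequality" of M-estimation (van de Geer, 2000). That a consistent estimate cannot have too few distinct values is familiar from mixture models (cf. Leroux, 1992). Our contribution is to obtain the basic inequality along the greedy path by rounding, and to deduce the whole theorem from it. We know of no proof of the theorem other than that in the supplement to Xu et al. (2026). That supplement was not available to us, so our comparison is with the argument as their main text describes it.

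Section 2 sets out the procedure, states the theorem and explains the idea of the proof. Section 3 discusses its scope. Appendix A contains the complete proof.

## 2 The Method and Its Consistency

### 2.1 Latent Class Analysis

The data are the binary responses $Y_{ij}$ of $N$ independent respondents to $J$ items. A respondent belongs to class $k\in\{1,\dots,K\}$ with probability $\nu_k$. Given class $k$, the responses are independent Bernoulli variables with means $\beta_{jk}$. Both $J$ and $K$ are fixed, and $K$ is known. Write $\mathbf B=(\beta_{jk})_{J\times K}$ and $\boldsymbol\beta_j=(\beta_{j1},\dots,\beta_{jK})^\top$. The maximum likelihood estimator (MLE) $(\hat{\boldsymbol\nu},\hat{\mathbf B})$ maximises

$$
l(\boldsymbol\nu,\mathbf B)=\sum_{i=1}^N\log\sum_{k=1}^K\nu_k f_{ik}(\mathbf B),
\qquad
f_{ik}(\mathbf B)=\prod_{j=1}^J\beta_{jk}^{Y_{ij}}(1-\beta_{jk})^{1-Y_{ij}}.
$$

### 2.2 Sparse LCA

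True values carry a star. The distinct entries of $\boldsymbol\beta_j^*$ are the *levels* of item $j$, and $m_j^*$ is their number. The aim is to recover $m_j^*$ and to decide which classes share a level.

**Example 1.** In the illustration of Xu et al. (2026), the first item has $\boldsymbol\beta_1^*=(0.1,0.1,0.1,0.9)^\top$. Here $m_1^*=2$, and the classes form the groups $\{1,2,3\}$ and $\{4\}$.

### 2.3 Refinement Procedure

The procedure of Xu et al. (2026) has three parts.

**Item-specific pseudo-likelihood.** Let $\hat\gamma_{ik}=\hat\nu_kf_{ik}(\hat{\mathbf B})/\sum_h\hat\nu_hf_{ih}(\hat{\mathbf B})$. For $\boldsymbol\beta\in[0,1]^K$, put

$$
Q_j(\boldsymbol\beta)=\sum_{i=1}^N\sum_{k=1}^K\hat\gamma_{ik}\{Y_{ij}\log\beta_k+(1-Y_{ij})\log(1-\beta_k)\},
\tag{1}
$$

with $\log 0=-\infty$ and $0\log0=0$. This is a continuous function with values in $[-\infty,0]$.

**Stepwise search.** For an ordered partition $\mathcal C=(C_1,\dots,C_s)$ of $\{1,\dots,K\}$, let $\Theta(\mathcal C)$ be the set of vectors in $[0,1]^K$ that are constant on each block and have nondecreasing block values.

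The search starts from $\tilde{\boldsymbol\beta}_j^{(K)}=\hat{\boldsymbol\beta}_j$ and the partition $\mathcal C_j^{(K)}$ into singletons, in increasing order of $\hat\beta_{jk}$. For $s=K,\dots,2$, it forms the $s-1$ candidate partitions $\mathcal C$ obtained by merging two adjacent blocks of $\mathcal C_j^{(s)}$, and maximises $Q_j$ over each $\Theta(\mathcal C)$. The candidate with the largest maximum becomes $\mathcal C_j^{(s-1)}$, and its maximiser becomes $\tilde{\boldsymbol\beta}_j^{(s-1)}$.

**Extended BIC.** Given $\rho\ge1$, put $\lambda_N=\log N+2\log\rho$. The selected number of levels $\tilde m_j$ minimises

$$
\mathrm{EBIC}_j(m)=-2Q_j(\tilde{\boldsymbol\beta}_j^{(m)})+m\lambda_N,\qquad m=1,\dots,K,
$$

and the refined estimate is $\tilde{\boldsymbol\beta}_j=\tilde{\boldsymbol\beta}_j^{(\tilde m_j)}$. Ties at any stage may be broken arbitrarily.

Xu et al. (2026) take the entries of $\hat{\boldsymbol\beta}_j$ to be distinct and require strictly increasing block values. Their constraint set is dense in $\Theta(\mathcal C)$, so by continuity their maximisers also maximise $Q_j$ over $\Theta(\mathcal C)$. Every run of their procedure is therefore a run of the one above.

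### 2.4 Theoretical Results

The assumptions are those of Xu et al. (2026), with estimated and true class labels aligned.

**Assumption 1.** Both $\|\hat{\boldsymbol\nu}-\boldsymbol\nu^*\|$ and $\|\hat{\mathbf B}-\mathbf B^*\|_F$ are $O_p(N^{-1/2})$.

**Assumption 2.** For all $j$ and $k$, $\nu_k^*>0$ and $0<\beta_{jk}^*<1$.

**Assumption 3.** The value of $\rho$ is fixed as $N$ grows.

**Theorem 1** (Xu et al., 2026). *Under Assumptions 1–3, with probability tending to one as $N\to\infty$, the following hold for every item $j$:*

1. *$\tilde m_j=m_j^*$;*
2. *for all classes $g$ and $h$, $\tilde\beta_{jg}=\tilde\beta_{jh}$ if and only if $\beta_{jg}^*=\beta_{jh}^*$.*

The proof, in Appendix A, has three steps, and only the first involves probability. It shows that $\boldsymbol\beta_j^*$ fits well and that every vector that fits well rounds to $\boldsymbol\beta_j^*$. The second shows that $\boldsymbol\beta_j^*$ is feasible for some candidate merge whenever more than $m_j^*$ blocks remain. The third compares $\mathrm{EBIC}_j(\tilde m_j)$ with $\mathrm{EBIC}_j(m_j^*)$ and counts levels.

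**Example 1** (continued). In the simulated data of Xu et al. (2026), the first merge gives $\tilde{\boldsymbol\beta}_1^{(3)}=(0.141,0.094,0.094,0.883)^\top$, with ordered blocks $\{2,3\},\{1\},\{4\}$. Rounding each entry to the nearer of $0.1$ and $0.9$ returns $\boldsymbol\beta_1^*$, whose block values are $0.1,0.1,0.9$. Thus $\boldsymbol\beta_1^*$ is feasible when the first two blocks are merged. Whichever merge the search prefers, $Q_1(\tilde{\boldsymbol\beta}_1^{(2)})\ge Q_1(\boldsymbol\beta_1^*)$.

## 3 Discussion

The proof uses less than Assumptions 1 and 3 provide. Besides Assumption 2, it needs only consistency of the MLE together with

$$
N\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*\|^2=o_p(\lambda_N)
\qquad\text{and}\qquad
\lambda_N=o(N).
$$

Under Assumption 1, the theorem therefore holds for any sequence $\rho_N\ge1$ with $\log\rho_N=o(N)$. For fixed $\rho$, the rate $o_p(\sqrt{\log N/N})$ for $\hat{\mathbf B}$ is enough, and $\hat{\boldsymbol\nu}$ need only be consistent. Tied entries in the initial estimate need no special treatment.

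The ordering of the levels is used only to show that two blocks with the same true value can be found next to each other. Response distributions for polytomous items have no natural ordering. An extension to such items would need another way to ensure that a correct merge is among the candidates, for instance by allowing all pairs of blocks.

## Appendix A: Proof of Theorem 1

Since $J$ is fixed, it suffices to treat one item $j$. We drop the subscript $j$ from $Q_j$, the parameters, the partitions and the numbers of levels. Put

$$
D(\boldsymbol\beta)=2\{Q(\hat{\boldsymbol\beta})-Q(\boldsymbol\beta)\}.
$$

Let $r(x)$ be the member of $\{\beta_1^*,\dots,\beta_K^*\}$ nearest to $x$, taking the smaller in a tie, and apply $r$ to vectors entrywise. Then $r$ is nondecreasing, and $r(\boldsymbol\beta)=\boldsymbol\beta^*$ on a fixed neighbourhood of $\boldsymbol\beta^*$.

**Step 1: Good fits round to the truth.** We show that, with probability tending to one,

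- **(a)** $D\ge0$ on $[0,1]^K$, and $D(\boldsymbol\beta^*)<\lambda_N$;
- **(b)** $r(\boldsymbol\beta)=\boldsymbol\beta^*$ for every $\boldsymbol\beta\in[0,1]^K$ with $D(\boldsymbol\beta)\le K\lambda_N$.

By Assumptions 1 and 2, the MLE is an interior point with probability tending to one. On that event the likelihood equations hold:

$$
\frac{\partial l}{\partial\nu_k}=\frac{\sum_i\hat\gamma_{ik}}{\hat\nu_k}=c,
\qquad
\frac{\partial l}{\partial\beta_k}=\frac{\sum_i\hat\gamma_{ik}(Y_{ij}-\hat\beta_k)}{\hat\beta_k(1-\hat\beta_k)}=0.
$$

Here $c$ is the Lagrange multiplier for $\sum_k\nu_k=1$, so $c=\sum_{i,k}\hat\gamma_{ik}=N$. Hence $\sum_i\hat\gamma_{ik}=N\hat\nu_k$ and $\sum_i\hat\gamma_{ik}Y_{ij}=N\hat\nu_k\hat\beta_k$. Substituting into (1) gives

$$
D(\boldsymbol\beta)=2N\sum_{k=1}^K\hat\nu_k\,d(\hat\beta_k,\beta_k),
\qquad
d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\tag{2}
$$

For $0<p<1$, the divergence $d(p,q)$ is infinite at $q\in\{0,1\}$ and otherwise satisfies the standard bounds

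$$
2(p-q)^2\le d(p,q)\le\frac{(p-q)^2}{q(1-q)}.
$$

The lower bound (Pinsker's inequality) follows from $d(p,q)=\int_p^q\frac{t-p}{t(1-t)}\,dt$ and $t(1-t)\le1/4$. The upper bound follows by applying $\log x\le x-1$ to both logarithms.

The lower bound gives $D\ge0$. The upper bound and Assumptions 1 and 2 give $D(\boldsymbol\beta^*)=O_p(1)$. Since $\lambda_N\to\infty$, this proves (a). By the lower bound again, $D(\boldsymbol\beta)\le K\lambda_N$ implies

$$
\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|+\Big(\frac{K\lambda_N}{4N\min_k\hat\nu_k}\Big)^{1/2}.
$$

The right-hand side does not depend on $\boldsymbol\beta$ and is $o_p(1)$ by Assumptions 1–3. This proves (b). From now on, suppose that (a) and (b) hold.

**Step 2: The search fits at least as well as the truth.** We show by downward induction that

$$
D(\tilde{\boldsymbol\beta}^{(s)})\le D(\boldsymbol\beta^*),\qquad s=K,\dots,m^*.
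\tag{3}
$$

For $s=K$ the left-hand side is zero. Suppose that (3) holds for some $s>m^*$. By (a) and (b), $\boldsymbol\beta^*=r(\tilde{\boldsymbol\beta}^{(s)})$. Since $r$ is nondecreasing and $\tilde{\boldsymbol\beta}^{(s)}\in\Theta(\mathcal C^{(s)})$, we have $\boldsymbol\beta^*\in\Theta(\mathcal C^{(s)})$.

The $s$ block values of $\boldsymbol\beta^*$ are thus nondecreasing. They take only $m^*<s$ distinct values, so two adjacent ones are equal. Merging these two blocks gives a candidate $\mathcal C$ with $\boldsymbol\beta^*\in\Theta(\mathcal C)$. The search maximises $Q$ over all candidates, so $Q(\tilde{\boldsymbol\beta}^{(s-1)})\ge Q(\boldsymbol\beta^*)$, which is (3) for $s-1$.

**Step 3: One EBIC comparison.** From $\mathrm{EBIC}(\tilde m)\le\mathrm{EBIC}(m^*)$, (3) and (a),

$$
D(\tilde{\boldsymbol\beta})+\tilde m\lambda_N\le D(\tilde{\boldsymbol\beta}^{(m^*)})+m^*\lambda_N<(m^*+1)\lambda_N.
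$$

As $D\ge0$, this gives $\tilde m\le m^*$. As $\tilde m\ge1$, it also gives $D(\tilde{\boldsymbol\beta})<m^*\lambda_N\le K\lambda_N$, so $r(\tilde{\boldsymbol\beta})=\boldsymbol\beta^*$ by (b).

Thus $r$ maps the set of entries of $\tilde{\boldsymbol\beta}$, which has at most $\tilde m\le m^*$ elements, onto the set of entries of $\boldsymbol\beta^*$, which has $m^*$ elements. Hence $\tilde m=m^*$, and $r$ is a bijection between these sets. Since $r(\tilde\beta_k)=\beta_k^*$ for every $k$, we have $\tilde\beta_g=\tilde\beta_h$ if and only if $\beta_g^*=\beta_h^*$. ∎

**Remark.** The maximisers in the strict formulation of Xu et al. (2026) exist whenever the MLE is interior and $\hat{\boldsymbol\beta}$ has distinct entries. By (2), the best constant on a block is the $\hat\nu_k$-weighted mean of the $\hat\beta_k$ in that block. The blocks are consecutive in the ordering of $\hat{\boldsymbol\beta}$, so these means increase strictly.
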